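# A sharp threshold for telling recurrent from deep networks with odd sigmoidal activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network reuses one weight matrix, while a deep network draws a new one in every layer. For odd activations, uncorrelated biases and an input given only at the first step, both have the same Gaussian process limit. We determine how much output must be observed before they can be told apart at finite width $n$. We treat Gaussian weights, a single input, and smooth bounded odd sigmoids with sustained activity, which includes the noiseless chaotic phase. For $k$ readouts followed over $T\ge3$ steps, the two network priors agree asymptotically in total variation if and only if $kT=o(n)$. When $k,T\to\infty$ with $kT/n\to\lambda$, we compute the limiting distance in closed form. It is determined by the next-to-leading-order propagator of the kernel, and for $0<\lambda<\infty$ the recurrent network is strictly further from the Gaussian process than the deep one. The proof rests on a parametrization in which the chaotic network becomes a contraction for a number of steps proportional to $n$.

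## 1 Introduction

Wide random networks are Gaussian processes, whether or not their weights are shared across layers [2]. This limit makes Bayesian inference tractable, but it hides much of what distinguishes one architecture from another.

Segadlo et al. [1] made this explicit for recurrent networks (RNNs) and deep networks (DNNs); see also [3]. Suppose the activation is odd, the biases are uncorrelated and the input enters only once. Then the two mean-field theories coincide, including their correlations across time. The same work derives $1/n$ corrections that depend on the architecture, and asks for the limits of the equivalence. We study the operational form of that question: how many outputs does an observer need in order to detect that the weights are shared?

There are two obstacles. First, the observation may last very long, and the RNN may be chaotic. Quantitative Gaussian limits for general weight sharing concern a fixed computation [4] or have constants that grow exponentially with the number of steps [5]. For linear recurrences, infinite-width theory is known to fail after about $\sqrt n$ steps [6]. Second, the kernel of a sequence of length $T$ has $T^2$ entries, each fluctuating by $n^{-1/2}$. Comparing Gaussian laws kernel by kernel therefore works only for $kT^2\ll n$.

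We overcome the first obstacle by generating the network from its Gaussian innovations instead of its weights. In these variables the kernel solves a contractive fixed-point equation, and the network can be restarted at any time at little cost. We overcome the second by bounding how much the outputs reveal about the kernel.

Concretely, we prove three results under the assumptions of Section 2.

- The priors of the RNN, the DNN and the Gaussian process are asymptotically indistinguishable exactly when $kT=o(n)$, for $T\ge3$ (Theorem 1). In particular, one readout of a deterministic chaotic network cannot be told from independent Gaussian noise for $o(n)$ steps.
- For $k,T\to\infty$, all three distances have explicit limits as functions of $kT/n$ (Theorem 2).
- The activity of $k$ actual neurons is indistinguishable from the Gaussian process when $kT^2(k+T)=o(n^2)$ (Theorem 3).

## 2 Theoretical background

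### 2.1 Network architectures and parameter priors

The pre-activations $h^a\in\mathbb R^n$ and outputs $y^a\in\mathbb R^k$, for $0\le a<T$, are
$$h^0\sim\mathcal N(0,q_0I),\qquad h^{a}=W^{(a)}\phi(h^{a-1})+\xi^{(a)},\qquad y^a=W^{(\mathrm{out})}\phi(h^a)+\xi^{(\mathrm{out},a)}.$$
The law of $h^0$, with fixed $q_0>0$, is the one that a Gaussian input layer produces from a single input. Weights are $\mathcal N(0,g^2/n)$ with $g>0$, and biases are $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$.

All of these variables are independent, except that $W^{(a)}\equiv W$ in the RNN. Both architectures use a single readout matrix, so they differ only in their hidden weights. As in [1], we put $M_{ab}=1$ for the RNN and $M_{ab}=\delta_{ab}$ for the DNN.

**Assumption.** The activation $\phi$ is odd, $C^2$ and concave on $[0,\infty)$. The functions $\phi,\phi',\phi''$ are bounded and $\phi'(0)>0$. Either $\sigma>0$ or $g\phi'(0)>1$.

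This assumption holds throughout. It covers $\tanh$ and $\operatorname{erf}$.

### 2.2 Mean-field theory

Let $Z\sim\mathcal N(0,1)$, and define $q_{a+1}=V(q_a)$ with $V(q)=\sigma^2+g^2\,\mathbb E\phi(\sqrt qZ)^2$. The map $V$ increases, and $V(q)/q$ decreases strictly from a value above one to zero. Hence $q_a$ converges to the unique positive fixed point $q_*$. The limiting Gaussian process (GP) has independent outputs $y^a_i\sim\mathcal N(0,q_{a+1})$.

From now on we divide $h^a$ by $\sqrt{q_a}$ and $y^a$ by $\sqrt{q_{a+1}}$. The GP becomes the standard Gaussian measure $\gamma$ on $\mathbb R^{T\times k}$, and the activation becomes $\psi_a(x)=g\phi(\sqrt{q_a}x)/\sqrt{q_{a+1}}$. Put
$$v_a=\mathbb E\psi_a(Z)^2,\qquad \alpha_a=\mathbb E\psi_a'(Z),\qquad \Lambda_{aa}=\mathbb E\,Z\psi_a(Z)\psi_a'(Z),\qquad \Lambda_{ab}=\alpha_a\alpha_b\quad(a\ne b).$$
Since $\alpha_a=\mathbb EZ\psi_a(Z)$, Cauchy–Schwarz gives $0<\alpha_a^2<v_a\le1$. Concavity and boundedness give $0\le x\psi_a\psi_a'\le\psi_a^2$, with strict second inequality for large $|x|$. Thus $0\le\Lambda_{aa}<v_a$. The $q_a$ stay in a compact subset of $(0,\infty)$, so there are constants with
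$$0\le\Lambda_{ab}\le\rho<1,\qquad \alpha_a\ge c>0.$$
We write
$$v=\lim v_a=1-\sigma^2/q_*,\qquad \chi=\lim\alpha_a^2=g^2\big(\mathbb E\phi'(\sqrt{q_*}Z)\big)^2\in(0,1).$$
The mean-field criterion for chaos is $g^2\,\mathbb E\phi'(\sqrt{q_*}Z)^2>1$ [7]. By the Gaussian Poincaré inequality it always holds for $\sigma=0$. Our estimates need only $\rho<1$.

### 2.3 Comparing network priors

Let $P_{\rm RNN}$, $P_{\rm DNN}$ and $P_{\rm GP}=\gamma$ be the laws of $Y=(y^a)_{a<T}$. Let $d$ be the total variation distance, and define the load
$$\lambda=kT/n.$$
The best test between two equally likely priors errs with probability $(1-d)/2$. Any inference procedure on $Y$ with loss in $[0,1]$ has risks under the two priors that differ by at most $d$.

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The entrywise product is $\circ$, and $A_a$ is row $a$ of a $T\times T$ matrix $A$. Constants $c,C>0$ depend only on $\phi,g,\sigma,q_0$ unless stated otherwise, and $n$ is large.

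## 3 Unified approach to the kernels of RNNs and DNNs

In this section $T\le\varepsilon_0n$, where $\varepsilon_0$ is a small constant chosen after all others. We set
$$\delta=(T/n)^{1/4},\qquad \eta=\delta^{1/4}.$$
All statements hold for both architectures, and uniformly over time shifts $(\psi_{t+a})_a$ of the sequence of activations.

### 3.1 Marginalization of the weights

Let $H$ and $\Psi$ be the $T\times n$ matrices with rows $h^a$ and $\psi_a(h^a)$. Let $D^a=\operatorname{diag}\psi_a'(h^a)$. Our auxiliary variables are
$$\Delta=\tfrac1n\Psi\Psi^{\mathsf T}-\operatorname{diag}(v_b),\qquad \Theta=\tfrac1nH\Psi^{\mathsf T}-\operatorname{diag}(\alpha_b),\qquad N^a=\tfrac1nHD^a\Psi^{\mathsf T}-\operatorname{diag}(\Lambda_{a}).$$
Given $H$, the $k$ columns of $Y$ are independent with law $\mathcal N(0,I+\Delta)$.

We also need restarted networks. Let $0\in R\subset\{0,\dots,T-1\}$. At each time in $R$, replace the state by a fresh standard Gaussian vector and keep the weights. The original network has $R=\{0\}$. Define
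$$(\mathcal S_RA)_{ab}=M_{ab}A_{a-1,b-1}\,\mathbf 1_{a,b\notin R}.$$
This map increases neither $|\cdot|$ nor $\|\cdot\|$.

For $I+X\succeq0$, let $L(X)$ be the lower Cholesky factor of $I+X$, with a zero column at each zero pivot. For $z\in\mathbb R^{T\times n}$, let $\Gamma(z,X)$ be the matrix $\Delta$ computed from $H=L(X)z$.

**Lemma 1.** *The equation $X=\mathcal S_R\Gamma(z,X)$ has a unique solution $X_R(z)$. Row $a$ of $L(X_R)$ depends only on $z^0,\dots,z^{a-1}$. For standard Gaussian $z$, the matrix $H=L(X_R)z$ has the law of the restarted network.*

*Proof.* The equation determines each leading block of $X$ from the previous one. It keeps $I+X\succeq0$ because $I+\Delta\succeq0$.

For the law we use Gaussian conditioning, as in [8]. Collect the weights, biases and restart values of neuron $i$ in a standard Gaussian vector $\omega_i$. Then $h_i^a=\omega_i\cdot u^a$, where $u^a$ depends only on $h^0,\dots,h^{a-1}$. The $u^a$ have Gram matrix $I+\mathcal S_R\Delta$. Gram–Schmidt gives $u^a=\sum_bL_{ab}e^b$, where we use a fresh coordinate for $e^a$ at a zero pivot. Each unit vector $e^a$ is determined by the past and is orthogonal to its predecessors. Hence the $z_i^a=\omega_i\cdot e^a$ are independent standard Gaussians. ∎

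We write $\Delta_R,\Theta_R,N^a_R$ for the resulting functions of $z$. Restarts have two exact consequences.

**(F1)** If $0<t\in R$, then $\mathbb E\Delta_R$ and $\mathbb E\Theta_R$ are block diagonal. The blocks are the corresponding means for networks of lengths $t$ and $T-t$. Indeed, changing the sign of all $h^a$ with $a\ge t$ preserves the law, because $\phi$ is odd.

**(F2)** If $a,a+1\in R$, then $h^a=z^a$ and no other row of $H$ depends on $z^a$. Here and below, the time $a+1$ is ignored if it equals $T$.

### 3.2 Stability of the kernel equation

Let $G_R$ be the set of $z$ that satisfy the following conditions, where $C_0$ is a suitable absolute constant.

- **(G0)** $\|z_J\|\le C_0\sqrt n\,(\delta+|J|/n)^{1/3}$ for every set $J$ of columns.
- **(G1)** $\|\Delta_R\|\le\delta$ and $\|\Theta_R\|\le\delta$.
- **(G2)** $\|N_R^a\|\le\eta$ for every $a$.

**Lemma 2.** *There are constants $r_0,r_1>0$ and $\rho'<1$ such that the following holds for $z\in G_R$ and $X_0=X_R(z)$.*

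*(i) Let $\delta\le r\le r_0$ and $U_r=\{(z',X):|z'-z|\le r\sqrt n,\ |X-X_0|\le r\}$. On $U_r$ we have $\|H\|,\|\Psi\|\le C\sqrt n$, each $N^a$ varies by at most $Cr^{1/3}$ in operator norm, and*
$$|dH|\le C\big(|dz|+\sqrt n\,|dX|\big),\qquad |d\Gamma-\Lambda\circ dX|\le Cr^{1/4}|dX|+Cn^{-1/2}|dz|.\tag{1}$$
*In particular, $\Gamma(z',\cdot)$ is a $\rho'$-contraction there.*

*(ii) Let $R'$ differ from $R$ in at most three times. Then $|X_{R'}(z)-X_0|\le C\delta$. Moreover, $\Delta_{R'}$ and $\Theta_{R'}$ are $Cn^{-1/2}$-Lipschitz for $|\cdot|$ on the ball of radius $r_1\sqrt n$ around $z$.*

*Proof.* (i) On $U_r$ we have $\|X\|\le2r\le1/4$, and $\|H\|\le C\sqrt n$ by (G0). The matrix $B=dL\,L^{-1}$ is lower triangular, so $|B|\le|B+B^{\mathsf T}|$. Also
$$dH=BH+L\,dz,\qquad dX=B+B^{\mathsf T}+BX+XB^{\mathsf T}.$$
It follows that
$$|B|\le2|dX|\quad\text{whenever }\|X\|\le1/4.\tag{2}$$
This proves the first bound in (1). Thus $H$ and $\Psi$ stay within $Cr\sqrt n$ of their values $H_0,\Psi_0$ at the centre, and $\|\Psi\|\le C\sqrt n$.

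The diagonal of $D^a-D_0^a$ has bounded entries and length at most $Cr\sqrt n$. At most $Crn$ of these entries exceed $\sqrt r$ in absolute value. Applying (G0) to those columns gives $\|H_0(D^a-D^a_0)\|\le Cr^{1/3}\sqrt n$. Hence $N^a$ varies by at most $Cr^{1/3}$, and $\|N^a\|\le Cr^{1/4}$.

Row $a$ of $d\Psi\,\Psi^{\mathsf T}/n$ equals
$$(\Lambda\circ B)_a+B_aN^a+\tfrac1n(L\,dz)^aD^a\Psi^{\mathsf T}.$$
Sum the squares of the last two terms over $a$, and add the transposed matrix. This gives the second bound in (1). Choose $r_0$ with $\rho+Cr_0^{1/4}\le\rho':=(1+\rho)/2$.

(ii) The contraction $X\mapsto\mathcal S_{R'}\Gamma(z',X)$ moves $X_0$ by at most $C|z'-z|/\sqrt n+C\delta$, because each row of $\Delta_R$ has length at most $\delta$. For small $r_1$ and $\delta$, it therefore has a fixed point within a constant multiple of that distance. By Lemma 1 this point is $X_{R'}(z')$. The Lipschitz bounds follow from (1) and $|d\Theta|\le C|dH|/\sqrt n$. ∎

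### 3.3 Removing one time step

The next lemma is a cavity argument in time.

**Lemma 3.** *Let $R^+\supset R$ have at most one more element than $R$, and let $z\in G_{R^+}$. Let $R'\supset R$ have at most two more elements than $R$. Unprimed and primed quantities refer to $R$ and $R'$. With $\ell=\sum_{t\in R'\setminus R}|\Delta_{t-1}|$,*
$$|\Delta-\Delta'|+|\Theta-\Theta'|\le C\ell,\qquad |\Delta-\Delta'-\Lambda\circ(X-X')|\le C\eta\ell.\tag{3}$$
*Let $\nu_a$ be row $a$ of $\Delta_{R\cup\{a,a+1\}}$, and put $\Delta_{-1}=0$. Then*
$$\big|\Delta_a-(\Lambda\circ\mathcal S_R\Delta)_a-\nu_a\big|\le C\eta\big(|\Delta_a|+|\Delta_{a-1}|\big).\tag{4}$$
*Finally, $\mathbb E\nu_a=0$ and*
$$\mathbb E\big[|\Delta_a|^2;G_{R^+}\big]\le CT/n.\tag{5}$$

*Proof.* Both $X$ and $X'$ lie within $C\delta$ of $X_{R^+}$, so (1) applies with $r=C\delta$. The identity
$$X-X'=\mathcal S_{R'}(\Delta-\Delta')+(\mathcal S_R-\mathcal S_{R'})\Delta\tag{6}$$
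gives $|X-X'|\le\rho'|X-X'|+\sqrt2\,\ell$. This proves (3).

For $R'=R\cup\{a,a+1\}$, row $a$ of $X'$ vanishes. So row $a$ of (3) gives (4).

By (F2), each entry of $\nu_a$ is, given the other rows of $z$, an average of $n$ independent bounded centred variables. Thus $\mathbb E\nu_a=0$ and $\mathbb E|\nu_a|^2\le CT/n$. For small $\eta$, (4) yields $|\Delta_a|\le2|\nu_a|+\rho'|\Delta_{a-1}|$. Iterating in $L^2$ gives (5). ∎

### 3.4 Next-to-leading order

**Proposition 4.** *For every $R$, we have $\mathbb P(G_R^c)\le e^{-c\sqrt n}$.*

Now take $R=\{0\}$ and drop this subscript. Let $\hat\Delta$ equal $\Delta$ on $G$ and $\mathbb E[\Delta\mid G]$ off $G$. Define the linearized kernel and its covariance by
$$\Delta^{\rm lin}=\Gamma(z,0)+\Lambda\circ\mathcal S\Delta^{\rm lin},\qquad \Sigma=\mathbb E\,\Delta^{\rm lin}\otimes\Delta^{\rm lin}.\tag{7}$$
The tensor $\Sigma$ is our version of the next-to-leading-order propagator of [1].

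The entries of $\Gamma(z,0)$ on and below the diagonal are centred and uncorrelated. Their variances are $O(1/n)$, and equal $v_av_b/n$ for $a\ne b$. Hence $\Sigma$ has norm at most $C/n$ as an operator on matrices, and $|\Sigma|\le CT/n$.

**Proposition 5.** *We have $\|\hat\Delta\|\le\delta$, and:*

- *(a) $\mathbb P\big(|\langle A,\hat\Delta-\mathbb E\hat\Delta\rangle|>t\big)\le Ce^{-cn\min(t^2,1)}$ for all $|A|=1$ and $t>0$;*
- *(b) $|\mathbb E\hat\Delta|^2\le C\eta^2T/n$;*
- *(c) $\mathbb E|\hat\Delta-\Delta^{\rm lin}|^2\le C\eta^2T^2/n$.*

Both propositions are proved in the Appendix. Parts (a) and (b) imply $\mathbb E|\hat\Delta|^p\le C_p(T/\sqrt n)^p$ for every $p\ge1$.

### 3.5 Network prior

For $1\le\tau\le8$, let $\mu_\tau$ be the law of $k$ columns that are independent $\mathcal N(0,I+\tau\hat\Delta)$ given $\hat\Delta$. We may assume $\|\tau\hat\Delta\|\le1/2$. Let $p_\tau=d\mu_\tau/d\gamma$. By Proposition 4, the network prior is within $e^{-c\sqrt n}$ of $\mu_1$.

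**Lemma 6.** *If $\lambda\delta^2$ is below a small constant and $\tau\le4$, then $\mathrm{KL}(\mu_\tau\|\gamma)\le C(\lambda+\lambda^2)$.*

*Proof.* Let $Y\sim\mu_{2\tau}$ and $Y'\sim\gamma$ be independent. Then $(Y+Y')/\sqrt2\sim\mu_\tau$. Convexity of relative entropy gives $\mathrm{KL}(\mu_\tau\|\gamma)\le\frac12W_2^2(\mu_{2\tau},\gamma)$, where $W_2$ is the quadratic Wasserstein distance.

We use the following result [9, Proposition 3.1]. If a matrix field $\mathsf K$ satisfies $\mathbb E[Yf(Y)]=\mathbb E[\mathsf K(Y)\nabla f(Y)]$ for smooth test functions $f$, then $W_2^2(\mathrm{law}(Y),\gamma)\le\mathbb E|\mathsf K(Y)-I|^2$. By Gaussian integration by parts, $\mathsf K=(I+2\tau\,\mathbb E[\hat\Delta\mid Y])\otimes I_k$ is such a field. Therefore
$$\mathrm{KL}(\mu_\tau\|\gamma)\le Ck\big(|\mathbb E\hat\Delta|^2+\mathbb E|m(Y)|^2\big),\qquad m(Y)=\mathbb E[\hat\Delta\mid Y]-\mathbb E\hat\Delta.$$

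Let $A(Y)$ be a unit matrix in the direction of $m(Y)$, and put $f=\langle A(Y),\hat\Delta-\mathbb E\hat\Delta\rangle$. Then $\mathbb E|m|^2\le\mathbb Ef^2$.

Under the product of the law of $\hat\Delta$ with $\gamma$, the variable $f$ obeys the tail bound (a). The true joint law has relative entropy at most $Ck\,\mathbb E|\hat\Delta|^2\le CkT^2/n$ with respect to this product. The variational formula for entropy, applied to a small multiple of $n\min(f^2,1)$, gives
$$\mathbb E\min(f^2,1)\le\frac Cn\Big(1+\frac{kT^2}n\Big).$$
The density of the joint law with respect to the product has second moment
$$\mathbb E\det(I-4\tau^2\hat\Delta^2)^{-k/2}\le e^{C\lambda\delta^2n}.$$
Cauchy–Schwarz and (a) then give $\mathbb P(|f|>1)\le Ce^{-cn}$. Since $f^2\le n$, this event is negligible. Together with (b), we obtain the bound $Ck(T/n+kT^2/n^2)$. ∎

Next we expand the densities. For a tensor $f$ of order $m$ over $\mathbb R^{T\times k}$, let $I_m(f)$ be the Wick-ordered polynomial with coefficients $f$. Under $\gamma$ it satisfies [10]
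$$\|I_m(f)\|_2^2=m!\,|\operatorname{sym}f|^2,\qquad \|I_m(f)\|_4\le3^{m/2}\|I_m(f)\|_2.$$
Under $\mu_\tau$ we have $\mathbb Ee^{\langle\theta,Y\rangle-|\theta|^2/2}=\mathbb Ee^{\tau\langle\theta,\hat\Delta\theta\rangle/2}$. So $p_\tau$ has only Hermite components of even order, namely
$$p_\tau^{(2j)}=\frac{\tau^j}{2^jj!}\,I_{2j}\big(\mathbb E(\hat\Delta\otimes I_k)^{\otimes j}\big).\tag{8}$$
Put $\Xi=\sqrt k\,\hat\Delta$. Then (8) is a linear function of $\mathbb E\Xi^{\otimes j}$, with norm bounded in terms of $j$ alone.

**Lemma 7.** *Let $\lambda$ be bounded and $j$ fixed. Then $|\mathbb E\Xi^{\otimes j}|$ is bounded, and $|\mathbb E\Xi^{\otimes2}-k\Sigma|\le C\eta\lambda$. If $T/n\to0$, then $\mathbb E\Xi^{\otimes j}$ differs by $o(1)$ from the $j$th moment tensor of a centred Gaussian with covariance $k\Sigma$.*

*Proof.* Let $\Xi_0=\sqrt k\,\Delta^{\rm lin}$ and $Q=\Xi-\Xi_0$, and let primes denote independent copies. The covariance operators of $\Xi$, $\Xi_0$ and $Q$ have norm at most $Ck/n$. Also $|\mathbb E\Xi|^2\le C\eta^2\lambda$ and $\mathbb E|Q|^2\le C\eta^2kT^2/n$.

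By (a) and (b), $\langle\Xi,\Xi'\rangle$ is $O(\lambda)$ in every $L^p$. This bounds $|\mathbb E\Xi^{\otimes j}|^2=\mathbb E\langle\Xi,\Xi'\rangle^j$.

For the second claim, write
$$\mathbb E\Xi^{\otimes2}-k\Sigma=\mathbb E\,Q\otimes(\Xi-\mathbb E\Xi)+(\mathbb E\Xi)^{\otimes2}+\mathbb E\,\Xi_0\otimes Q.$$
For centred $U$ we have $|\mathbb E\,Q\otimes U|^2\le\|\operatorname{Cov}U\|\,\mathbb E|Q|^2$. So each term is $O(\eta\lambda)$.

For the last claim, note that $\Xi_0$ is a bounded linear image of $\frac{\sqrt k}n\sum_iU_i$. Here $U_i=x_ix_i^{\mathsf T}-\operatorname{diag}(v_a)$ with $x_i=(\psi_a(z_i^a))_a$, and the $U_i$ are i.i.d. The variable $\langle U_1,U_2\rangle=(x_1\cdot x_2)^2+O(T)$ is $O(T)$ in every $L^p$. So the moment and cumulant tensors of $U_1$ of order $j$ have norm $O(T^{j/2})$. The $j$th cumulant of $\Xi_0$ therefore has norm $O(\lambda^{j/2}n^{1-j/2})$. This proves the claim with $\Xi_0$ in place of $\Xi$.

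Finally,
$$|\mathbb E\Xi^{\otimes j}-\mathbb E\Xi_0^{\otimes j}|^2=\mathbb E\langle\Xi,\Xi'\rangle^j-2\,\mathbb E\langle\Xi,\Xi_0'\rangle^j+\mathbb E\langle\Xi_0,\Xi_0'\rangle^j.$$
All moments of the three inner products are bounded, since they are inner products of moment tensors. Their differences are $\langle\Xi,Q'\rangle$ and $\langle Q,\Xi_0'\rangle$, which are $O(\eta)$ in $L^2$ by the opening estimates. So the right side tends to zero. ∎

## 4 Comparison of RNNs and DNNs

For each architecture, define the quartic polynomial
$$\zeta=\tfrac18I_4(f),\qquad f=\mathbb E(\Delta^{\rm lin}\otimes I_k)^{\otimes2}.$$
For the GP we put $\Sigma=0$, $\zeta=0$ and $p_\tau=1$.

### 4.1 Threshold

**Theorem 1.** *There are $c,C,n_0>0$ such that for all $n\ge n_0$, $k\ge1$, $T\ge3$, and any two distinct priors $P,P'$ among $P_{\rm RNN},P_{\rm DNN},P_{\rm GP}$,*
$$c\min\Big(1,\frac{kT}n\Big)^2\le d(P,P')\le C\sqrt{\frac{kT}n}.$$

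*Proof.* For small $\lambda$, the upper bound follows from Lemma 6, Pinsker's inequality and the triangle inequality. For larger $\lambda$ it is trivial.

For the lower bound, fix a small $\varepsilon_1$. Discarding outputs cannot increase $d$. If $\lambda>\varepsilon_1$, we decrease $k$ and then $T$ until $\varepsilon_1/2\le\lambda\le\varepsilon_1$. So we may assume $\lambda\le\varepsilon_1$, which makes $\eta$ small.

By (7), the tensors $\Sigma_{\rm DNN}$, $\Sigma_{\rm RNN}$ and $\Sigma_{\rm RNN}-\Sigma_{\rm DNN}$ have nonnegative entries. Each has norm at least $cT/n$. For the difference, this holds because for $a>b\ge1$ the covariance of $\Delta^{\rm lin}_{ab}$ and $\Delta^{\rm lin}_{a-1,b-1}$ is at least $c/n$ in the RNN and zero in the DNN.

Symmetrizing a nonnegative tensor of order four reduces its norm by at most a constant factor. So the two polynomials $\zeta$ differ by at least $c\lambda$ in $L^2(\gamma)$. By (8) and Lemma 7, the two components $p_1^{(4)}$ differ by at least $c\lambda/2$.

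Let $w$ be this last difference, normalized in $L^2(\gamma)$. Its means under the two laws $\mu_1,\mu_1'$ differ by at least $c\lambda/2$. Its second moment under either law is at most $\|p_1^{(\le8)}\|_2\|w\|_4^2\le C$. Cauchy–Schwarz gives $\lambda^2\le C\,d(\mu_1,\mu_1')$. The remaining error $e^{-c\sqrt n}$ is negligible because $\lambda\ge1/n$. ∎

### 4.2 Critical window

**Theorem 2.** *Let $n,k,T\to\infty$ with $kT/n\to\lambda_*\in[0,\infty]$. Then*
$$d(P,P')\longrightarrow\operatorname{erf}\Big(\frac{\kappa\,v^2\lambda_*}{4\sqrt2}\Big),$$
*where $\kappa>0$ is given by the following table.*

| Pair | $\kappa^2$ |
|---|---|
| DNN and GP | $1$ |
| RNN and GP | $(1+\chi^2)/(1-\chi^2)^3$ |
| RNN and DNN | $\chi^2(1+\chi^2)(2-\chi^2)/(1-\chi^2)^3$ |

*Proof.* Theorem 1 covers $\lambda_*=0$. If $\lambda_*=\infty$, we can discard outputs to reach any finite positive load while keeping $k,T\to\infty$. So assume $0<\lambda_*<\infty$, and let constants depend on $\lambda_*$. Then $T/n\to0$ and $k/n\to0$. We pass to a subsequence along which the covariance matrix of $(\zeta_{\rm RNN},\zeta_{\rm DNN})$ under $\gamma$ converges.

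*Step 1: $\zeta$ is asymptotically normal.* The tensor $f$ is the product of $\Sigma$ in the time indices and $\delta_{i_1i_2}\delta_{i_3i_4}$ in the readout indices. Regard $f$ as a matrix by splitting its four slots into two nonempty groups. For the split $12|34$, its operator norm is at most $Ck/n$. For every other split, it is at most $\sqrt k\,|\Sigma|\le C/\sqrt k$.

Since $|f|$ is bounded, all contractions of $\operatorname{sym}f$ with itself over one, two or three slots tend to zero. The same holds for fixed linear combinations of $f_{\rm RNN}$ and $f_{\rm DNN}$.

By [11], a sequence of Wick polynomials of fixed order with convergent variance and vanishing partial contractions is asymptotically normal. So $(\zeta_{\rm RNN},\zeta_{\rm DNN})$ converges under $\gamma$ to a centred Gaussian pair.

Eight permutations of the slots leave $f$ invariant. Each of the other sixteen gives a tensor whose inner product with $f$ is at most $k|\Sigma|^2=o(1)$ in absolute value. Hence
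$$s^2:=\operatorname{Var}\zeta=\tfrac18k^2|\Sigma|^2+o(1).\tag{9}$$
The same formula holds for differences of two such polynomials.

*Step 2: components of fixed order.* Let $\zeta_j=8^{-j}I_{4j}(f^{\otimes j})$. By (8), Lemma 7 and Wick's theorem,
$$p_1^{(4j)}=\zeta_j/j!+o(1),\qquad p_1^{(4j+2)}=o(1)\qquad\text{in }L^2(\gamma).$$
The product formula for Wick polynomials gives
$$\zeta\,\zeta_j=\zeta_{j+1}+js^2\zeta_{j-1}+o(1),$$
because every other term contains a partial contraction of two copies of $\operatorname{sym}f$.

All $L^p$ norms are equivalent on polynomials of fixed degree. By induction, $\zeta_j=\mathrm{He}_j(\zeta;s^2)+o(1)$, where the Hermite polynomials are defined by $\sum_jt^j\,\mathrm{He}_j(x;s^2)/j!=e^{tx-t^2s^2/2}$.

*Step 3: components of high order.* We show that
$$\lim_{m\to\infty}\limsup_{n\to\infty}\|p_1-p_1^{(\le m)}\|_1=0.\tag{10}$$
Let $\mathcal O$ be the Ornstein–Uhlenbeck operator that multiplies the component of order $j$ by $2^{-j}$. By (8), $p_1=\mathcal Op_4$.

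For a function $u$ bounded by one, split $\mathcal Ou=w+r$ into its parts of order at most $m$ and above $m$. Then
$$\int(p_1-p_1^{(\le m)})\,u\,d\gamma=\int r\,d\mu_4,\qquad \|r\|_2\le2^{-m},\qquad \|w\|_4\le\sum_j(\sqrt3/2)^j\le8.$$
By Step 2, $\|p_4^{(\le2m)}\|_2^2\le e^{256s^2}+o(1)$. Since $|\mathcal Ou|\le1$, for large $n$ we get
$$\int r^2d\mu_4\le2+2\|p_4^{(\le2m)}\|_2\|w\|_4^2\le C,$$
with $C$ independent of $m$ and $u$.

Lemma 6 gives $\mu_4(p_4>K)\le C/\log K$ for $K>1$. Splitting the integral at this level gives
$$\Big|\int r\,d\mu_4\Big|\le K2^{-m}+C/\sqrt{\log K}.$$
The choice $K=2^{m/2}$ proves (10).

*Step 4: the limit.* Let $(\zeta_\infty,\zeta_\infty')$ be the Gaussian limit for the pair $P,P'$. Steps 1–3 give
$$d(P,P')\to\tfrac12\,\mathbb E\big|e^{\zeta_\infty-\frac12\operatorname{Var}\zeta_\infty}-e^{\zeta'_\infty-\frac12\operatorname{Var}\zeta'_\infty}\big|=\operatorname{erf}\sqrt{\tfrac18\operatorname{Var}(\zeta_\infty-\zeta'_\infty)}.$$
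The equality is the formula for the distance between two shifts of a Gaussian measure.

It remains to evaluate (9). By (7), distinct diagonals in the lower triangle of $\Delta^{\rm lin}$ are uncorrelated. The main diagonal contributes only $O(T/n^2)$ to $|\Sigma|^2$.

For $a>b$, the quantity $n\operatorname{Cov}(\Delta^{\rm lin}_{ab},\Delta^{\rm lin}_{a+j,b+j})$ is at most $C\rho^{|j|}$. As $b\to\infty$ it converges, uniformly in $a$, to $v^2c_j$, where
$$c_j^{\rm RNN}=\frac{\chi^{|j|}}{1-\chi^2},\qquad c_j^{\rm DNN}=\delta_{j0},\qquad c_j^{\rm GP}=0.$$
There are about $T^2/2$ pairs $a>b$, and each covariance occurs four times in $\Sigma$. So
$$|\Sigma-\Sigma'|^2\sim2v^4\kappa^2\,T^2/n^2,\qquad \kappa^2=\sum_{j\in\mathbb Z}(c_j-c_j')^2.$$
Hence $\operatorname{Var}(\zeta_\infty-\zeta_\infty')=\kappa^2v^4\lambda_*^2/4$ along every subsequence. Summing the geometric series gives the table. ∎

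### 4.3 Recorded neurons

Unlike a readout, a recorded neuron acts back on the network.

**Theorem 3.** *If $kT^2(k+T)=o(n^2)$, then in both architectures the law of $(h_i^a)_{a<T,\,i\le k}$ is within $o(1)$ of $\gamma$ in total variation.*

For $k\ge T$ the condition is again $kT=o(n)$. For a single neuron it is $T=o(n^{2/3})$.

*Proof.* Let $z_*$ consist of the first $k$ columns of $z$, and obtain $z'$ from $z$ by resampling these columns. Write $X=X(z)$ and $X'=X(z')$, with Cholesky factors $L,L'$. The recording is $Lz_*$.

The matrix $L'z_*$ is a Gaussian mixture with kernel $I+\mathcal S\Delta(z')$. The proof of Lemma 6 uses only (a), (b) and the operator norm bound, and all three pass to $\mathcal S\hat\Delta$. Since $\lambda\to0$, the law of $L'z_*$ is within $o(1)$ of $\gamma$.

Each entry of $X$ is bounded and locally Lipschitz on $G$. As in Section 6.1, it has a $Cn^{-1/2}$-Lipschitz extension from $G$. By averaging, we can make this extension invariant under permutations of the columns. Its squared gradient in the first $k$ columns then has mean at most $Ck/n^2$. The Gaussian Poincaré inequality gives
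$$\mathbb E\big[|X-X'|^2;\ z,z'\in G\big]\le CkT^2/n^2.$$

Condition on $z'\in G$, and write $L'^{-1}Lz_*=z_*+Ez_*$. The matrix $E$ is lower triangular, and its row $a$ is determined by $z_*^{<a}$.

Fix a large $K$. Set the rows of $E$ to zero from the first $a$ at which one of the following happens:

- $\|z_*^{<a}\|^2>K(k+T)$;
- the block of $X-X'$ with indices at most $a$ has squared norm above $KkT^2/n^2$.

This rule depends only on the past. By Markov's inequality, it acts with overall probability at most $C/K+o(1)$.

By (2), the stopped matrix satisfies $|E|^2\le CKkT^2/n^2$. The chain rule bounds the relative entropy of $z_*+Ez_*$ with respect to $\gamma$ by
$$C\,\mathbb E\sum_a\Big(\Big|\sum_{b<a}E_{ab}z_*^b\Big|^2+kE_{aa}^2\Big)\le CK^2\,\frac{kT^2(k+T)}{n^2}.$$
This tends to zero. Apply Pinsker's inequality and then let $K\to\infty$. ∎

## 5 Discussion

For the networks considered here, the equivalence of RNN and DNN ends when the number of observed values becomes comparable to the number of neurons. The threshold does not depend on how the observations are divided between readouts and time. It lies far below the $n^2$ weights of the RNN.

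At this load the $1/n$ correction gives an exact answer. In the setting of Theorem 2 with $0<\lambda_*<\infty$, the proof shows that the likelihood ratio to the GP is $e^{\zeta-s^2/2}+o(1)$ in probability. The quartic statistic $\zeta_{\rm RNN}-\zeta_{\rm DNN}$ therefore gives an asymptotically optimal test for weight sharing. The equal-time fluctuations evaluated in [1] drop out of this limit, and the whole signal comes from unequal times.

Segadlo et al. observed numerically, for ReLU networks, that RNNs approach the GP more slowly than DNNs. Theorem 2 proves a counterpart for output sequences of odd sigmoidal networks. The RNN reaches any given distance from the GP at a load smaller by the factor $\sqrt{(1+\chi^2)/(1-\chi^2)^3}$. For $\sigma=0$ this factor diverges as $g$ decreases to the edge of chaos.

The closest earlier thresholds are linear and involve no dynamics. A $p\times q$ corner of a Haar orthogonal matrix is close to Gaussian when $pq\ll n$, with a nontrivial limit at $pq\asymp n$ [12]. Products of independent Gaussian matrices satisfy a similar upper bound [13]. For a reused matrix, Li and Wei [14] use Gram–Schmidt coordinates to follow message passing in spiked models for polynomially many steps. The linear structure (7) is related to cavity calculations of four-point functions in chaotic networks [15]. Bauer et al. [16] separate RNNs from DNNs in a different regime, that of feature learning.

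Several of our tools have precedents. Bounding a posterior mean by information, as in Lemma 6, is in the spirit of [17], and a similar gain underlies sharp propagation of chaos [18]. Identifying a likelihood ratio from its components of low order resembles small subgraph conditioning [19].

Our results do not cover ReLU, static biases or several inputs. We also prove no converse to Theorem 3, and we do not know whether a single recorded neuron remains Gaussian for $o(n)$ steps.

## 6 Appendix

We use Gaussian concentration, the Hoeffding and Bernstein inequalities, and net arguments in their standard forms [20]. The quantities $|\Delta_R|$ and $|\Theta_R|$ have moments bounded by powers of $n$. Events of probability $e^{-c\sqrt n}$ are therefore negligible in all expectations below.

### 6.1 Concentration on a set

Let $\mathbb P(G)\ge1/2$. Suppose that $|f|\le n$ on $G$, and that $f$ is $Cn^{-1/2}$-Lipschitz on every ball of radius $r_1\sqrt n$ centred in $G$. Then
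$$\mathbb P\big(|f-\mathbb E[f\mid G]|>t\,\big|\,G\big)\le Ce^{-cn\min(t^2,1)}.\tag{11}$$

To see this, subtract a median of $f$ given $G$ and truncate to $[-2,2]$. The result is $Cn^{-1/2}$-Lipschitz on all of $G$: use the hypothesis for nearby points and boundedness for distant ones. Extend it to the whole space with the same constant.

The extension is nonnegative with probability at least $1/4$, and nonpositive with probability at least $1/4$. Gaussian concentration thus gives the tail bound around the median. Integrating that bound shows that the median and the conditional mean differ by $O(n^{-1/2})$.

### 6.2 Proof of Proposition 4

We have $\delta^2n=\sqrt{Tn}\ge\max(\sqrt n,T/\sqrt{\varepsilon_0})$. So probabilities of size $e^{-c\delta^2n}$ survive union bounds over $n\,81^T$ events. This allows us to use $1/4$-nets for operator norms.

We prove the two bounds
$$\mathbb P(G_R^c)\le(T-|R|+1)\,e^{-c_1\delta^2n},\qquad \|\mathbb E\Delta_R\|,\ \|\mathbb E\Theta_R\|\le C_1\sqrt{T/n}.\tag{12}$$
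The proof is by induction on $T$ and, for fixed $T$, by downward induction on $|R|$.

*Condition (G0).* We have $\mathbb P(\|z_J\|>\sqrt T+\sqrt{|J|}+t)\le e^{-t^2/2}$. Take $t^2=2|J|\log(en/|J|)+2\delta^2n$ and sum over $J$. Then (G0) fails with probability at most $ne^{-\delta^2n}$.

*Base case.* If $R$ contains all times, then $H=z$ and the means vanish. Condition (G1) follows from Bernstein's inequality and a net. Condition (G2) follows from the last step below, with $R'=R$. This case includes $T=1$.

In all other cases, choose $R^+\supset R$ with one more element. The bounds (12) hold for $R^+$, and we work on $G_{R^+}$.

*Means.* Add a restart at $\lfloor T/2\rfloor$. By (3) and (5), this changes the means by at most $C\sqrt{T/n}$. By (F1) and the induction on $T$, the new means have norm at most $C_1\sqrt{2T/(3n)}$. The constant $C$ does not depend on $C_1$. So a large $C_1$ gives the second bound in (12).

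*Condition (G1).* By Lemma 2(ii), the bound (11) applies on $G_{R^+}$ to $u^{\mathsf T}\Delta_Rw$ and $u^{\mathsf T}\Theta_Rw$ for unit vectors $u,w$. Their conditional means are $O(\delta^2)$. Take $t=\delta/4$ and a net. Then (G1) holds on $G_{R^+}$ outside probability $e^{-c\delta^2n}$.

*Condition (G2).* Fix $a$, and let primes refer to $R'=R\cup\{a,a+1\}$. By Lemma 2,
$$\|N_R^a-N_{R'}^a\|\le C\delta^{1/3},\qquad \|\Theta'\|\le C\delta,\qquad \|L'\|\le2,\qquad \|H'\|,\|\Psi'\|\le C\sqrt n.$$
Let $u,w$ be unit vectors with $u_a=w_a=0$. By (F2), the vectors $x=H'^{\mathsf T}u$ and $y=\Psi'^{\mathsf T}w$ are independent of $z^a$. We have
$$u^{\mathsf T}N^a_{R'}w=\alpha_a\,u^{\mathsf T}\Theta'w+\frac1n\sum_i\big(\psi_a'(z_i^a)-\alpha_a\big)x_iy_i.$$
The set $J=\{i:|x_i|>\delta^{-1/2}\}$ has at most $C\delta n$ elements. By (G0), its contribution is at most $C\delta^{1/3}$.

For the other indices, apply Hoeffding's inequality given $x$ and $y$, without conditioning on $G_{R^+}$. Their contribution exceeds $\delta^{1/3}|y|/\sqrt n$ with probability at most $2e^{-c\delta^{5/3}n}$.

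Row $a$ and column $a$ of $N^a_{R'}$ lead to the three averages
$$\frac1n\sum_iz_i^a\psi_a'(z_i^a)\,y_i,\qquad \frac1n\sum_ix_i\,(\psi_a\psi_a')(z_i^a),\qquad \frac1n\sum_iz_i^a(\psi_a\psi_a')(z_i^a)-\Lambda_{aa}.$$
Given $x$ and $y$, these are centred sums of independent sub-Gaussian variables. They are $O(\delta)$ on $G_{R^+}$ outside probability $Ce^{-c\delta^2n}$.

A union bound over nets and over $a$ gives $\|N_R^a\|\le C\delta^{1/3}\le\eta$ for all $a$. Thus $\mathbb P(G_{R^+}\setminus G_R)\le e^{-c_1\delta^2n}$ for a small constant $c_1$. This completes the induction. ∎

### 6.3 Proof of Proposition 5

The operator norm bound follows from (G1).

(a) We have $\hat\Delta-\mathbb E\hat\Delta=(\Delta-\mathbb E[\Delta\mid G])\mathbf 1_G$. Apply Lemma 2(ii) and (11).

(b) Take expectations in (4), using $\mathbb E\nu_a=0$ and (5). This gives
$$|\mathbb E\Delta_a|\le\rho\,|\mathbb E\Delta_{a-1}|+C\eta\sqrt{T/n}.$$
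So every row of $\mathbb E\Delta$ has length at most $C\eta\sqrt{T/n}$.

Now let $R'=\{0,\lfloor T/2\rfloor\}$. Insert (6) into the second bound of (3) and take expectations:
$$|\mathbb E\Delta-\mathbb E\Delta'|\le\rho\,|\mathbb E\Delta-\mathbb E\Delta'|+\sqrt2\,|\mathbb E\Delta_{\lfloor T/2\rfloor-1}|+C\eta\sqrt{T/n}.$$
Hence $|\mathbb E\Delta-\mathbb E\Delta'|\le C\eta\sqrt{T/n}$.

Let $b(T)$ be the supremum of $|\mathbb E\Delta|\sqrt{n/T'}$ over all lengths $T'\le T$ and all time shifts. By (F1), the squared norms of the two blocks of $\mathbb E\Delta'$ add. Therefore
$$b(T)\le b(\lceil T/2\rceil)+C(T/n)^{1/16},\qquad b(1)=0.$$
Summing the geometric series gives $b(T)\le C(T/n)^{1/16}=C\eta$. Replacing $\Delta$ by $\hat\Delta$ changes the mean negligibly.

(c) Let $\nu$ be the matrix with rows $\nu_a$. By (4) and (5),
$$\mathbb E\big[|\Delta-\Lambda\circ\mathcal S\Delta-\nu|^2;G\big]\le C\eta^2T^2/n.$$
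The operator $1-\Lambda\circ\mathcal S$ has an inverse of norm at most $1/(1-\rho)$. In view of (7), it suffices to compare $\nu$ with $\Gamma(z,0)$.

Their diagonals agree. For $b\ne a$, their entries differ by
$$\tfrac1n\,\psi_a(z^a)\cdot\big(\psi_b(h'^b)-\psi_b(z^b)\big),$$
where $h'$ belongs to $R'=\{0,a,a+1\}$.

On $G$ we have $\|X'\|\le C\delta$. So row $b$ of $L'$ has squared length at most $1+C\delta$, and its squared diagonal entry is at least $1-C\delta$. This gives $|h'^b-z^b|^2\le C\delta n$.

By (F2), the second factor above is independent of the centred vector $\psi_a(z^a)$. Each difference therefore has second moment at most $C\delta/n\le C\eta^2/n$. Summing over $a$ and $b$ proves (c). ∎
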